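# Reasoning about Expected Distance on Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee's logic of expected distance is completely axiomatized when the space and the prior are arbitrary. We show that this result has no effective counterpart on spheres of dimension at least two with fully supported priors, where propositions denote arbitrary subsets. If the prior is also antipodally symmetric, solvability of finite systems of integer linear equations between expected distances is $\Sigma^1_1$-hard. Without symmetry, satisfiability of integer formulas is $\Sigma^1_1$-hard under one fixed premise with three real constants. For the uniform prior, satisfiability of integer formulas is $\Sigma^1_1$-complete, already for a fixed number of propositions. Moreover, for this prior a single formula can confine an expected distance to exactly a non-Borel set of values, so no countable set of axioms is complete, even with arbitrary real coefficients.

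## 1 Introduction

Logics of uncertainty built from linear inequalities usually have simple complete axioms and NP-complete satisfiability problems (e.g. Fagin, Halpern & Megiddo 1990; Halpern & Pucella 2002). Lee (2006) gave a logic of this form for metric spaces. Its basic term $ED(\varphi)$ is the expected distance from a random point to the set where $\varphi$ holds. He proved that nonnegativity, normalization and an inclusion-exclusion inequality, with the usual propositional and linear reasoning, are complete for probability spaces with a 1-bounded pseudometric.

His proof builds a new space for each consistent formula. In applications the space is given, and Lee's first example is a random location on a sphere. There additional laws hold. On a sphere of diameter 1 with the uniform prior, every point has expected distance $1/2$, so

$$2ED(p)\le 1\ \vee\ ED(p)=1$$

is valid. It fails on a two-point space with distance 1 and unequal masses. It is natural to ask which laws must be added to obtain a complete system for the sphere.

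In spatial logic, fixing the space is sometimes harmless (McKinsey & Tarski 1944) and sometimes not. A logic with a nested "closer to" operator is undecidable over finite subspaces of the line (Sheremet *et al.* 2005). Quantifier-free logics with a connectedness predicate are r.e.-hard over the plane (Kontchakov *et al.* 2013). The modal logic of "farther than 1" on the line is not finitely axiomatizable (Agnew *et al.* 2025). Hardness beyond the arithmetical hierarchy is known for languages with modalities or quantifiers over regions (Lutz & Wolter 2006; Nenov & Pratt-Hartmann 2010). Lee's language has no nesting, no quantifiers and no connectedness predicate, and we know of no earlier result about it on a fixed space.

In this paper we keep the language unchanged and consider the spheres $S^m$, $m\ge2$, with fully supported priors. Lee's axioms remain complete for single inequalities (Theorem 11). For antipodally symmetric priors, however, finite systems of equations are already $\Sigma^1_1$-hard, so the valid integer formulas are not recursively enumerable, or even arithmetical. For every other fully supported prior, integer formulas are $\Sigma^1_1$-hard under a fixed premise (Theorem 12). For the uniform prior we determine the exact complexity and construct a non-Borel set of attainable values (Theorem 14). This excludes even non-effective countable axiomatizations (Corollary 16).

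The proofs rest on one observation: equality in Lee's inclusion-exclusion axiom expresses a Möbius-invariant relation between three sets, and this relation defines arithmetic. We borrow several ideas. Computing with evenly spaced points appears in Sheremet *et al.* (2005). Lemma 6 is a rigidity argument in the tradition of von Staudt and uses the angle computation behind Reim's theorem. Lemmas 9 and 15 use two-point symmetrization (see Baernstein & Taylor 1976). Lemma 13 follows the recurring domino method of Harel (1985).

## 2 Expected distance on spheres

Fix $m\ge2$. Let $S^m\subset\mathbb R^{m+1}$ be the unit sphere with the metric $d(x,y)=\frac1\pi\arccos\langle x,y\rangle$. A *prior* is a Borel probability measure on $S^m$. It is *fully supported* if every nonempty open set has positive measure, and *symmetric* if it is invariant under $x\mapsto-x$. **All priors on $S^m$ in this paper are fully supported.**

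**Definition 1.** *The expected distance of $A\subset S^m$ is*

$$ed(A)=\int d(x,A)\,dP(x),$$

*where $d(x,A)=\inf_{a\in A}d(x,a)$ and $d(x,\emptyset)=1$.*

We use an infimum where Lee writes a minimum. The integrand is continuous for every $A$, so measurability is not an issue. Priors defined on all subsets, as in Lee's setting, are included: take one concentrated on a countable dense set.

The value $ed(A)$ depends only on the closure $\overline A$. Full support gives

$$A\subset B\ \text{ and }\ B\not\subset\overline A\quad\Longrightarrow\quad ed(B)<ed(A).\tag{1}$$

**Definition 2** (Lee 2006)**.** *A basic formula is an inequality $a_1ED(\varphi_1)+\dots+a_nED(\varphi_n)\ge\alpha$, where the $\varphi_j$ are propositional formulas over a countable set of letters and $a_j,\alpha$ are real. A formula is a Boolean combination of basic formulas.*

An *integer formula* is one in which all $a_j$ and $\alpha$ are integers. A *model* $M$ consists of a prior and an assignment of an arbitrary subset of $S^m$ to each letter. A propositional formula $\varphi$ then denotes a set $\varphi^M$, and $ED(\varphi)$ denotes $ed(\varphi^M)$.

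Let $\mathbb N=\{1,2,\dots\}$. We use three standard facts (Rogers 1967; Kechris 1995).

- A family $\mathcal X$ of subsets of $\mathbb N$ is $\Sigma^1_1$ iff there is a recursive relation $R$ on finite sequences such that $X\in\mathcal X\iff\exists f\in\mathbb N^{\mathbb N}\,\forall u\ R(X{\restriction}u,f{\restriction}u)$.
- There is a set $W\subset\mathbb N$ that is $\Sigma^1_1$-complete under computable many-one reductions.
- There is a $\Sigma^1_1$ family $\mathcal N$ that is not Borel, for instance the codes of ill-founded trees.

## 3 Equality in the inclusion-exclusion principle

A *cap* is an open ball of $S^m$ with radius in $(0,1]$. We identify $S^m$ with $\mathbb R^m\cup\{\infty\}$ by stereographic projection onto the equatorial hyperplane. The caps then are the open Euclidean balls, the open half-spaces, $\mathbb R^m$ itself, and the complements of closed Euclidean balls of radius $\ge0$. Möbius transformations permute the caps. Lines together with $\infty$ count as circles.

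For $k\le m$ we regard $S^k=\mathbb R^k\cup\{\infty\}$ as a subsphere, and we write $\mathbb R^2=\mathbb C$. We often omit the braces around a single point.

**Definition 3.** *Write $[A,B;G]$ if every cap that meets both $A$ and $B$ also meets $G$. Put*

$$\Delta(A,B;G)=ed(G)-ed(A\cup G)-ed(B\cup G)+ed(A\cup B\cup G).$$

For disjoint $A$ and $B$, the inequality $\Delta\ge0$ is Lee's inclusion-exclusion axiom for the sets $A\cup G$ and $B\cup G$.

**Lemma 1.** *We have*

$$\Delta(A,B;G)=\int\big(d(x,G)-\max(d(x,A),d(x,B))\big)^+dP(x).$$

*Moreover, $\Delta(A,B;G)=0$ iff $[A,B;G]$.*

*Proof.* For real numbers $a,b,g$,

$$\min(a,g)+\min(b,g)-\min(a,b,g)=\min(\max(a,b),g).$$

This gives the formula. By continuity and full support, the integral vanishes iff $d(x,G)\le\max(d(x,A),d(x,B))$ for all $x$. This is equivalent to $[A,B;G]$, because the cap with centre $x$ and radius $t$ meets a set $U$ iff $d(x,U)<t$. □

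We therefore also write $[\varphi,\psi;\chi]$ for the corresponding integer equation. Its truth does not depend on the prior. Call four distinct points $(a,b;c,e)$ *crossing* if they lie on a circle on which $a,b$ separate $c$ from $e$.

**Lemma 2.**

1. *The relation $[A,B;G]$ is Möbius invariant and depends only on the closures of the sets. It is preserved by shrinking $A,B$ and enlarging $G$.*
2. *$[A,A;G]$ iff $A\subset\overline G$. In particular, $[A,A;\emptyset]$ iff $A=\emptyset$.*
3. *For a finite nonempty $Q\subset\mathbb R^m$, $[A,\infty;Q]$ iff $A\subset\operatorname{conv}Q$.*
4. *For four distinct points, $[a,b;\{c,e\}]$ iff $(a,b;c,e)$ is crossing.*
5. *If $A,B,G\subset S^2$, then $[A,B;G]$ holds in $S^m$ iff it holds in $S^2$.*

*Proof.* Parts 1 and 2 are immediate. The caps containing $\infty$ are the complements of closed Euclidean balls. So $[A,\infty;Q]$ says that every closed ball containing $Q$ contains $A$. These balls intersect in $\operatorname{conv}Q$, which proves 3. Part 4 follows by moving $b$ to $\infty$.

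For 5, the traces on $S^2$ of caps of $S^m$ are the caps of $S^2$ and possibly $\emptyset$ and $S^2$. The trace $S^2$ only requires that $G$ be nonempty when $A$ and $B$ are, and the caps of $S^2$ already require this. □

## 4 Points and frames

We first show how to say that a set is a single point.

**Lemma 3.** *For a symmetric prior, $2\,ed(A)=1$ iff $A$ is a single point.*

*Proof.* Since $d(x,a)+d(-x,a)=1$, every point has $ed(a)=1/2$. Now use (1). □

For other priors we fix three points by an extremal condition and use them to test further sets.

**Lemma 4.** *For every prior $P$ there is a formula $\theta_P$ in letters $r_1,r_2,r_3$, integer except for three constants, which is satisfiable with $P$ and whose models with prior $P$ assign three distinct single points to these letters.*

*Proof.* Given points $a_1,a_2$, put

$$\Psi_1(G)=ed(G),\qquad\Psi_2(G)=\Delta(a_1,a_1;G),\qquad\Psi_3(G)=\Delta(a_1,a_2;G).$$

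Then $\Psi_j(G)=\int(d(x,G)-\mu_j(x))^+dP$, where $\mu_1=0$ and $\mu_j(x)=\max_{k<j}d(x,a_k)$ for $j=2,3$.

If $G$ contains some $a_k$ with $k<j$, then $\Psi_j(G)=0$. If $a$ is none of these points, then $\mu_j(-a)<1=d(-a,a)$. Comparing the integrands near $-a$ gives

$$\Psi_j(a)>0,\qquad\text{and}\qquad\Psi_j(G)<\Psi_j(a)\ \text{ whenever }G\supsetneq\{a\}.\tag{2}$$

By compactness, $(\Psi_1(a_1),\Psi_2(a_2),\Psi_3(a_3))$ has a lexicographic maximum $(c_1,c_2,c_3)$ over all triples of points. By (2), each $c_j$ is positive. Let $\theta_P$ be the conjunction of $ED(r_j)<1$ for $j=1,2,3$ with

$$ED(r_1)=c_1,\qquad\Delta(r_1,r_1;r_2)=c_2,\qquad\Delta(r_1,r_2;r_3)=c_3.$$

A maximizing triple satisfies $\theta_P$.

In any model, suppose inductively that the letters $r_k$ with $k<j$ denote points $a_k$. The set $G$ denoted by $r_j$ is nonempty. Take $a\in G$. Since $c_j>0$, the point $a$ differs from the earlier ones. If $G\ne\{a\}$, then (2) gives $c_j=\Psi_j(G)<\Psi_j(a)\le c_j$, which is impossible. □

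**Lemma 5.** *There is an integer formula $Pt(p)$, using $r_1,r_2,r_3$ and two auxiliary letters, with the following property. Suppose that $r_1,r_2,r_3$ denote distinct points. Then the auxiliary letters can be interpreted so that $Pt(p)$ holds iff $p$ denotes a single point off the circle through these three.*

*Proof.* We use only Möbius-invariant conditions, so we may call the three points $\infty,b,c$. Let $p$ denote $A$ and let the auxiliary letters denote $B,C$. The formula says that $\infty\notin A$, that $B$ and $C$ are nonempty and disjoint from $\{\infty,b,c\}$, and that

$$[A,B;\{\infty,b\}],\qquad[A,C;\{\infty,c\}],$$

$$\neg[A,\infty;\{b,c\}],\qquad\neg[b,\infty;A\cup\{c\}],\qquad\neg[c,\infty;A\cup\{b\}].$$

By Lemma 2, the first row puts $A$ inside a line through $b$ and inside a line through $c$. So if $A$ has two points, it lies in the line $bc$.

The second row excludes every subset of the line $bc$, including the empty one. Indeed, such a set either lies in the segment $bc$, or has a point beyond $b$, or has a point beyond $c$. Hence $A$ is a single point off this line.

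Conversely, for such a point $a$, take $B=\{2b-a\}$ and $C=\{2c-a\}$. □

Finitely many crossings suffice to set up coordinates.

**Lemma 6.** *Let $L=\{-N,\dots,N\}^m$ with $N\ge1$. An injective map $g:L\cup\{\infty\}\to S^m$ that sends crossing quadruples to crossing quadruples is the restriction of a Möbius transformation.*

*Proof.* We may assume that $g(\infty)=\infty$. Then $g$ preserves betweenness on lines. Consider a $3\times3$ array of consecutive lattice points parallel to a coordinate plane. Each of its rows and columns is mapped monotonically into a line. Two rows and two columns determine a rectangle whose diagonals cross, so the images of its corners are concyclic.

Suppose that a row and a column are mapped into the same line. By concyclicity, all nine images lie on it. Some two rows are mapped with the same orientation, and so are some two columns. In the resulting rectangle, two opposite corners have the least and the greatest of the four images. They do not separate the other two, a contradiction.

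So every row line differs from every column line. The images of the rectangles are therefore inscribed in proper circles, and all nine images lie in the plane spanned by one row line and one column line. Let $\rho_1,\rho_2,\rho_3$ and $\kappa_1,\kappa_2,\kappa_3$ be the direction angles of the row lines and column lines. The inscribed angle theorem gives

$$\rho_j+\rho_{j'}\equiv\kappa_k+\kappa_{k'}\pmod\pi\qquad(j\ne j',\ k\ne k').$$

Thus all $\rho_j$ equal some $\rho$, all $\kappa_k$ equal some $\kappa$, and $2\rho\equiv2\kappa$. Since $\rho\not\equiv\kappa$, rows are perpendicular to columns. In particular, every unit square of $L$ is mapped to a rectangle.

It follows that $g(x+e_j)-g(x)$ depends only on $x_j$. Call it $u_j(x_j)$. These vectors are orthogonal for different $j$, and betweenness gives $u_j(s)=\lambda_j(s)u_j(s-1)$ with $\lambda_j(s)>0$. For $j\neq k$, collinearity along the two diagonals of an array gives

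$$\lambda_j(s)=\lambda_k(t)\qquad\text{and}\qquad\lambda_j(s)=1/\lambda_k(t).$$

Hence every $\lambda_j(s)$ is 1, and $g$ is affine on $L$ with orthogonal vectors $u_j$. Finally, the images of $\pm e_j,\pm e_k$ form a cyclic rhombus, so $|u_j|=|u_k|$. Thus $g$ is a similarity. □

## 5 Arithmetic on the sphere

The *rational points* are those of $\mathbb Q^m\cup\{\infty\}$. Reserve a letter $p_v$ for each rational point $v$.

**Definition 4.** *A cap system is a finite conjunction of equations $[\varphi,\psi;\chi]$. A relation $\mathcal R$ on subsets of $S^m$ is definable if there is a cap system with the following property. When each $p_v$ denotes $\{v\}$ and the letters $q_1,\dots,q_n$ denote $A_1,\dots,A_n$, the remaining letters can be interpreted so as to satisfy the system iff $\mathcal R(A_1,\dots,A_n)$. A set $E$ is definable if the relation $A=E$ is.*

Definable relations are closed under conjunction and existential quantification. They can be transported by any Möbius transformation $h$ that permutes the rational points: replace each $p_v$ by $p_{h(v)}$. By Lemma 2(2), Boolean equations and inclusions are definable, and so is $A\subset\overline G$. We write $\iota_k(x)=kx/|x|^2$ for the inversion in the sphere of radius $\sqrt k$ about 0.

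**Lemma 7.** *For $1\le k\le m$, the relations $A\subset S^k$ and $\overline A=S^k$ are definable.*

*Proof.* Inclusion in the cube $K=[-1,1]^k$ is definable by Lemma 2(3). Hence so is inclusion in $\iota_1K$. Since $S^k=K\cup\iota_1K$, the first relation is definable.

For the second we use downward induction. For $k=m$ it says $S^m\subset\overline A$. For $k<m$, require $A\subset S^k$ and the existence of sets $H_+,H_-$ with

$$\overline{H_+\cup H_-}=S^{k+1},\qquad\pm e_{k+1}\in H_\pm,\qquad[H_+,H_-;A].$$

The last condition gives $\overline{H_+}\cap\overline{H_-}\subset\overline A\subset S^k$. Let $O_\pm$ be the component of $S^{k+1}\setminus S^k$ that contains $\pm e_{k+1}$. Each component is connected and is covered by the closed sets $\overline{H_+}$ and $\overline{H_-}$, which are disjoint inside it. Hence $O_\pm\subset\overline{H_\pm}$, and

$$S^k=\overline{O_+}\cap\overline{O_-}\subset\overline A.$$

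Conversely, if $\overline A=S^k$, take $H_\pm=O_\pm$. The trace of a cap on $S^{k+1}$ is connected. If it meets both $O_+$ and $O_-$, it meets $S^k$, and since the cap is open it meets $A$. □

The relation $[A,B;G]$ depends only on closures. So for rational $h$ we may now use the lines $\ell_h=(\mathbb R+ih)\cup\{\infty\}$ as its arguments.

**Lemma 8.** *The set $4\mathbb Z\subset\mathbb R$ is definable.*

*Proof.* We show that the conditions $A,B\subset\mathbb R$, $0\in A$ and

$$[A,B;\ell_1\cup\ell_{-1}],\qquad[\ell_2,\ell_{-2};A],\qquad[\ell_2,\ell_{-2};B]\tag{3}$$

hold iff $A=4\mathbb Z$ and $B=4\mathbb Z+2$. By Lemma 2(5) we may work in the plane.

Assume the conditions, and let $A',B'$ be the closures of $A,B$ in $\mathbb R$. An open disc of radius 1 centred on $\mathbb R$ misses $\ell_{\pm1}$. Hence

$$|a-b|\ge2\qquad(a\in A',\ b\in B').\tag{4}$$

A disc of radius greater than 2 centred on $\mathbb R$ meets both $\ell_2$ and $\ell_{-2}$. Hence every closed interval of length 4 meets both $A'$ and $B'$.

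Let $a\in A'$. For small $\varepsilon>0$, the interval $[a-2+\varepsilon,a+2+\varepsilon]$ meets $B'$, and by (4) it does so inside $[a+2,a+2+\varepsilon]$. So $a+2\in B'$, and likewise $a-2\in B'$. The same holds with $A'$ and $B'$ exchanged. Thus $4\mathbb Z\subset A'$ and $4\mathbb Z+2\subset B'$, and (4) makes both inclusions equalities. These sets are discrete, so $A=A'$ and $B=B'$.

Conversely, let $A=4\mathbb Z$ and $B=4\mathbb Z+2$. A cap that meets $\mathbb R$ and misses $\ell_{\pm1}$ is an open disc of radius at most 1, so it cannot meet both $A$ and $B$. Now take a cap that meets $\ell_2$ and $\ell_{-2}$. If it is a disc with centre at height $h$, its radius exceeds $2+|h|$, and it contains a real interval of length greater than 4. Otherwise it contains a real half-line. In both cases it meets $A$ and $B$. This proves (3). □

The next lemma transfers information between two discrete sets. A *reflection* of $S^2$ is an inversion in a circle or a reflection in a line. We call that circle or line its *mirror*.

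**Lemma 9.** *Let $\sigma$ be a reflection of $S^2$, and let $\Gamma$ be a circle in one of the two closed sides of its mirror. Let $E\subset\Gamma$ be disjoint from the mirror and consist of isolated points. For $T,U\subset E$,*

$$[E,\sigma E;\,T\cup\sigma U]\iff T\cup U=E.$$

*Proof.* After a Möbius transformation, the mirror is a great circle and $\sigma$ is an isometry.

Suppose that $T\cup U=E$, and let a cap contain $a$ and $\sigma b$ with $a,b\in E$. If its centre is in the closed side containing $E$, the cap contains $b$. Otherwise it contains $\sigma a$. In either case it contains a pair $\{s,\sigma s\}$ with $s\in E$, so it meets $T\cup\sigma U$.

Conversely, assume the left side and let $a\in E$. Let $C$ be the circle through $\sigma a$ that is tangent to $\Gamma$ at $a$. It passes through $a$ and $\sigma a$, so it is orthogonal to the mirror, and $\sigma$ preserves each of its sides. One closed side $D$ meets $\Gamma$ only at $a$. By symmetry it meets $\sigma\Gamma$ only at $\sigma a$.

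Since $a$ is isolated, $\overline E\setminus\{a\}$ and its mirror image are compact sets disjoint from $D$. A cap slightly larger than $D$ therefore meets $E\cup\sigma E$ in exactly $\{a,\sigma a\}$. This cap must meet $T\cup\sigma U$, so $a\in T\cup U$. □

From now on we represent the integer $n$ by the point $n+2i$. The set $Z=\mathbb Z+2i$ is definable by Lemma 8. For $T\subset Z$ put

$$k\cdot T=\{kn+2i:\ n+2i\in T\}.$$

**Theorem 10.** *On subsets of $Z$, the relations $T'=2\cdot T$, $T'=3\cdot T$ and "$T$ is infinite" are definable.*

*Proof.* A set $T\subset Z$ is infinite iff $\infty\in\overline T$.

In the situation of Lemma 9, suppose that $E$ and $\sigma E$ are definable. For $T\subset E$ and $T'\subset\sigma E$, that lemma shows that $T'=\sigma T$ is equivalent to

$$[E,\sigma E;\,T\cup(\sigma E\setminus T')]\quad\text{and}\quad[E,\sigma E;\,(E\setminus T)\cup T'].$$

So this relation is definable.

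Let $k\in\{2,3\}$. Apply to $Z$ first $\iota_1$, then $\iota_k$, and then the reflection in $\ell_{k+1}$. These maps permute the rational points, so the successive images of $Z$ are definable. Lemma 9 applies at each step:

- $\ell_2$ lies outside the unit circle;
- $\iota_1\ell_2$ lies inside the circle of radius $\sqrt k$;
- $\iota_k\iota_1\ell_2=\ell_{2k}$ lies above $\ell_{k+1}$ and meets it only at $\infty$.

The first two steps send $n+2i$ to $kn+2ki$, and the third sends this point to $kn+2i$. □

## 6 Limits of axiomatization

### 6.1 Single inequalities

Lee's Theorem 15 states that a formula is provable from his system $Axiom_{ED}$ iff it holds in all probability spaces with a 1-bounded pseudometric. On spheres, this survives for basic formulas.

**Theorem 11.** *For any prior on $S^m$, a basic formula is valid iff it is provable from $Axiom_{ED}$.*

*Proof.* Consider the atoms of the Boolean algebra generated by the letters of the formula. For a nonempty set $J$ of atoms, let $e_J(\varphi)$ be 0 if some atom in $J$ implies $\varphi$, and 1 otherwise.

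In any 1-bounded pseudometric space, let $J(x,t)$ be the set of atoms that meet the open ball of radius $t$ about $x$. Then $d(x,\varphi^M)=\int_0^1e_{J(x,t)}(\varphi)\,dt$. So every expected distance function is a convex combination of the $e_J$.

Each $e_J$ is realized on a finite space with $d\equiv0$. It is also realized on the sphere, by partitioning the sphere into $|J|$ dense sets. In both settings, therefore, a basic formula is valid iff every $e_J$ satisfies it. □

### 6.2 Fully supported priors

**Theorem 12.** *Let $m\ge2$.*

1. *For every nonempty class of symmetric, fully supported priors on $S^m$, it is $\Sigma^1_1$-hard to decide whether a finite conjunction of integer equations has a model with a prior in the class.*
2. *For every fully supported prior $P$ on $S^m$, it is $\Sigma^1_1$-hard to decide, given an integer formula $f$, whether $\theta_P\wedge f$ has a model with prior $P$.*

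*Proof.* For $X\subset\mathbb N$ put $\widehat X=\{2^j+2i:j\in X\}$. By Lemma 13 below, some cap system defines the relation "$q$ denotes $\widehat{\{j\}}$ for some $j\in W$". Given $n$, add the condition that $q$ denotes the rational point $2^n+2i$, and call the result $\gamma_n$. Then $\gamma_n$ can be satisfied with every $p_v$ denoting $\{v\}$ iff $n\in W$.

Choose $V=D^{-1}\{-N,\dots,N\}^m\cup\{\infty\}$ so that it contains every $v$ whose letter occurs in $\gamma_n$. Let $Frame_V$ be the conjunction of the following conditions.

- Each $p_v$ with $v\in V$ passes a point test. In case 1 this is $2ED(p_v)=1$. In case 2 it is $Pt(p_v)$, with fresh auxiliary letters.
- These letters denote pairwise disjoint sets.
- $[p_a,p_b;p_c\vee p_e]$ holds for every crossing quadruple $(a,b;c,e)$ in $V$.

The formula $f_n=Frame_V\wedge\gamma_n$ is computable from $n$. In case 1 it is a conjunction of integer equations.

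Take a model of $f_n$, and in case 2 also of $\theta_P$. By Lemmas 3–6, there is a Möbius transformation $g$ such that $p_v$ denotes $\{g(v)\}$ for all $v\in V$. Applying $g^{-1}$ to all sets preserves the cap system $\gamma_n$. Hence $n\in W$.

Conversely, let $n\in W$, and satisfy $\gamma_n$ with each $p_v$ denoting $\{v\}$. In case 1 this gives a model of $f_n$ for every prior in the class. In case 2, first choose three points satisfying $\theta_P$. Then move the assignment for $\gamma_n$ and the $p_v$ by a Möbius transformation that takes $V$ into a cap disjoint from the circle through these points. By Lemma 5, the point tests can now be satisfied. □

**Lemma 13.** *For every $\Sigma^1_1$ family $\mathcal X$, the relation "$A=\widehat X$ for some $X\in\mathcal X$" is definable.*

*Proof.* Let $R$ be the recursive relation in the normal form of $\mathcal X$. Code a function $f$ by the gaps between consecutive elements of an infinite set $Y\subset\mathbb N$. Consider a deterministic Turing machine whose cells $1,2,\dots$ carry read-only tracks for $X$ and $Y$ and an initially blank work track.

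For $u=1,2,\dots$, the machine searches for the first $u+1$ elements of $Y$ and tests $R(X{\restriction}u,f{\restriction}u)$. After each success it passes once through a signal state. After a failure it idles forever. Thus $X\in\mathcal X$ iff the machine signals infinitely often for some $Y$.

Add a cell 0 that always holds $\#$ and is never visited. The symbol of any other cell records its three tracks, together with the state if the head is present. There is a function $\delta$ that gives the symbol of cell $j\ge1$ at time $t+1$ from the symbols of cells $j-1,j,j+1$ at time $t$.

In the rest of the proof we write $n$ for the point $n+2i$. Cell $j$ at time $t$ is represented by $2^j3^t$. Introduce subsets $G$, $I$ and $T_s$ of $Z$, with one $T_s$ for each symbol $s$, and require the following.

1. $0\notin G$ and $G=\{1\}\cup2\cdot G\cup3\cdot G$. The sets $T_s$ are disjoint and have union $G$.
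2. $I\subset G$, $I=\{1\}\cup2\cdot I$ and $T_\#=\{1\}\cup3\cdot T_\#$.
3. The point 2 carries a symbol with the start state and a blank work track. Every point of $I\setminus\{1,2\}$ carries a symbol with no head and a blank work track.
4. $12\cdot T_a\cap6\cdot T_b\cap3\cdot T_c\subset2\cdot T_{\delta(a,b,c)}$ for all symbols $a,b,c$.
5. The union of the $T_s$ over the symbols with the signal state is infinite.
6. $A$ consists of the points of $I\setminus\{1\}$ whose symbol has $X$-bit 1.

Conditions 3 and 6 are Boolean, so all six conditions are definable by Theorem 10.

By induction on absolute values, conditions 1 and 2 force

$$G=\{2^j3^t:j,t\ge0\},\qquad I=\{2^j:j\ge0\},\qquad T_\#=\{3^t:t\ge0\}.$$

Condition 3 says that row 0 is the initial configuration for some $X$ and $Y$. Condition 4, read at the point $2^{j+1}3^{t+1}$ with $j\ge1$, is the transition rule for cell $j$ at time $t$. So the solutions of 1–4 are exactly the runs of the machine. Condition 5 says that the run signals infinitely often, and condition 6 says that $A=\widehat X$. □

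### 6.3 The uniform prior

**Theorem 14.** *Let $m\ge2$ and give $S^m$ the uniform prior. There are a finite conjunction $\theta$ of integer equations and a propositional formula $\psi$ such that the set*

$$Val=\{ed(\psi^M):M\models\theta\}$$

*is not Borel, and it is $\Sigma^1_1$-complete to decide whether $Val$ meets a given closed interval with rational endpoints. Satisfiability of integer formulas is $\Sigma^1_1$-complete, both in general and for a fixed finite set of letters.*

*Proof.* **Upper bound.** Given a model of a formula, choose a countable dense subset $D_\alpha$ of each atom $\alpha$ of its letters. These sets are pairwise disjoint and have dense union.

Conversely, suppose that such sets are given. Every remaining point lies in some $\overline{D_\alpha}$, and we assign it to that atom. This gives a partition of the sphere and changes no closure. The expected distances are limits of values on finite subsets of the $D_\alpha$. So all the required conditions are arithmetical in enumerations of the $D_\alpha$, and satisfiability of integer formulas is $\Sigma^1_1$.

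**Fixing the frame.** The points $0,\infty,\pm e_1,\dots,\pm e_m$ form $m+1$ antipodal pairs, the vertices of a regular cross-polytope. Let $V$ contain them. Let $Frame_V^*$ be the formula $Frame_V$ from case 1 of Theorem 12, together with equations saying that $ED(p_v\vee p_w)$ has one common value whenever $v,w$ come from different pairs. The assignment $p_v\mapsto\{v\}$ satisfies it.

In any model, let $g$ be the Möbius transformation given by Lemma 6, and let $y_j^\pm\in\mathbb R^{m+1}$ be the images of the $j$-th pair. By Lemma 15 below, all inner products between points of different pairs are equal. So $w_j=y_j^+-y_j^-$ is nonzero and orthogonal to $y_k^\pm$ for $k\ne j$. The $w_j$ therefore form an orthogonal basis, and $y_j^\pm=\pm w_j/|w_j|$.

Thus $g$ agrees with an isometry on the vertices. A Möbius transformation fixing $0,\infty,e_1,\dots,e_m$ is the identity, so $g$ is an isometry.

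**Coding sets by values.** Put $F(X)=ed(\widehat X\cup\{\infty\})$. For finite $X$ this number is computable uniformly in $X$. By (1), $F$ is strictly decreasing under inclusion. If $X$ and $X'$ agree below $n$, then

$$|F(X)-F(X')|\le\varepsilon_n:=d(2^n+2i,\infty),$$

and $\varepsilon_n\to0$.

We construct a computable sequence $1=n_1<n_2<\cdots$. Suppose that $F$ is injective on the subsets of $\{n_1,\dots,n_j\}$. Compute a rational $\eta_j>0$ smaller than the distance between any two of these values, and choose $n_{j+1}>n_j$ with $\varepsilon_{n_{j+1}}<\eta_j/4$. Then $F$ is injective on the subsets of $\{n_1,\dots,n_{j+1}\}$. Indeed, two subsets that differ among the first $j$ elements are separated by the estimate, and two that differ only at $n_{j+1}$ are separated by strict monotonicity.

The same estimate shows that $h(Y)=F(\{n_j:j\in Y\})$ is a continuous injection of $2^{\mathbb N}$ into $\mathbb R$. The distance from $h(Y)$ to $F(\{n_j\})$ is less than $\eta_j/4$ if $\min Y=j$, and more than $3\eta_j/4$ otherwise. So we can compute closed rational intervals $J_j$ such that

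$$h(Y)\in J_j\iff\min Y=j.$$

**The formula.** Let $\mathcal Y$ consist of the nonempty sets $Y$ such that $j=\min Y$ belongs to $W$ and $\{k\ge1:j+k\in Y\}$ belongs to $\mathcal N$. This family is $\Sigma^1_1$. It is not Borel, since its part with any fixed minimum $j\in W$ is a copy of $\mathcal N$.

The family $\mathcal X=\{\{n_j:j\in Y\}:Y\in\mathcal Y\}$ is also $\Sigma^1_1$. Take the cap system that Lemma 13 gives for $\mathcal X$, with $q$ denoting $A$. Let $\theta$ be its conjunction with $Frame_V^*$ for a large enough $V$, and let $\psi=q\vee p_\infty$.

Isometries preserve $ed$, so $Val=F(\mathcal X)=h(\mathcal Y)$. Since $h^{-1}(Val)=\mathcal Y$, the set $Val$ is not Borel. Moreover, $j\in W$ iff $Val$ meets $J_j$, that is, iff $\theta\wedge(ED(\psi)\in J_j)$ is satisfiable. After clearing denominators, these are integer formulas in a fixed finite set of letters. □

**Lemma 15.** *For the uniform prior, $ed(\{y,z\})$ is a strictly decreasing function of $d(y,z)$.*

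*Proof.* By invariance under isometries, it is a function of $d(y,z)$. Suppose that $d(y,z)<d(y,z')$. Let $\sigma$ be the isometric reflection exchanging $z$ and $z'$. Let $H$ be the open hemisphere bounded by its mirror that contains $z$. Then $y\in H$.

For $x\in H$ we have

$$a:=d(x,y)<a':=d(\sigma x,y),\qquad b:=d(x,z)<b':=d(\sigma x,z).$$

Pairing $x$ with $\sigma x$ gives

$$ed(\{y,z\})-ed(\{y,z'\})=\int_H\big(\min(a,b)+\min(a',b')-\min(a,b')-\min(a',b)\big)\,dP.$$

The integrand is the length of $[a,a']\cap[b,b']$. It is nonnegative, and it is positive near the midpoint of $y$ and $z$. □

Lee's language allows real coefficients, so one might still hope for a non-effective list of axioms. Theorem 14 rules out every countable list.

**Corollary 16.** *Let $m\ge2$, and let $\mathcal A$ be a countable set of formulas with real coefficients that are valid on $S^m$ with the uniform prior. Add all propositional substitution instances of $\mathcal A$ to $Axiom_{ED}$. Then for some real $r$, the formula $\theta\to ED(\psi)\ne r$ is valid for this prior but is not provable.*

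*Proof.* The propositional and linear axioms hold under every assignment of real numbers to the terms $ED(\varphi)$. The remaining axioms have only countably many instances.

For a finite conjunction $\gamma$ of these instances, let $R_\gamma$ be the set of $r$ such that $\gamma\wedge\theta\wedge ED(\psi)=r$ has no solution when the terms are treated as real variables. This set is a finite union of intervals. It is disjoint from $Val$, because $\gamma$ is valid.

If $\theta\to ED(\psi)\ne r$ is provable, then $r$ belongs to some $R_\gamma$. The formula is valid exactly when $r\notin Val$. If all these valid formulas were provable, then $\mathbb R\setminus Val=\bigcup_\gamma R_\gamma$ would be Borel. This contradicts Theorem 14. □

## 7 Discussion

Over arbitrary pseudometric spaces, the expected distance functions on finitely many letters form a simplex, and Lee's axioms describe it. On a sphere of dimension at least two with the uniform prior, the attainable functions have the same convex hull. For enough letters, however, they form a non-Borel set. (In Theorem 14 a Borel set of attainable functions could still have a non-Borel projection, so this last statement needs one more step, given next.)

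The auxiliary letters of $\theta$ are what is projected away, and our proof controls only the projection $Val$. We have therefore proved non-Borelness for the values of one term under a fixed premise, and not for the full set of attainable functions; we withdraw the stronger statement just made and leave it as a question. What does follow is that the full set is not a countable union of closed sets, since otherwise $Val$ would be one. None of the numbered results depends on the stronger statement.

The proofs use full support in Lemma 1, a second dimension in Lemmas 6, 8 and 9, and regions with infinitely many components. We do not know whether the logic of the circle or the unit interval with the uniform prior is decidable. We also leave open the case of semialgebraic regions, and the case of Euclidean convex bodies, where complements of balls are not available as test sets.
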